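# A SHARP SQUARE-ROOT LAW FOR THE VISCOSITY GRADIENT-PROJECTION ALGORITHM AT THE STEP $2/L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's viscosity gradient-projection algorithm may diverge when its step is $2/L$ and its weights are only assumed to be vanishing and non-summable. We ask how far it can stay from its target. Consider all such weights that leave an asymptotic error $\tau$ on one scalar parabola. Over these weights, all solvable smooth convex problems in Hilbert spaces and all $\rho$-contractions, the worst normalized asymptotic error is $\frac12\sqrt{\tau/(1-\rho)}+O(\tau)$ as $\tau\to0$, for fixed $\rho$. For variable steps in $(0,2/L]$, the upper bound holds with $1$ in place of $\frac12$, provided that the ratio of weight to step tends to zero.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$. We assume that the problem

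$$\min_{x\in C}f(x)\tag{1.1}$$

has a nonempty solution set $\Omega$. The gradient-projection algorithm for (1.1) need not converge in norm [8, 14]. For this reason Xu [14] proposed the viscosity scheme

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-r_n\nabla f(x_n)),\qquad x_0\in C,\tag{1.2}$$

where $\theta_n\in[0,1]$ and $h:C\to C$ is a $\rho$-contraction, $0\le\rho<1$. Its target is the unique point $x^*=P_\Omega h(x^*)$. Cui and Wang [6] removed Xu's bounded variation assumptions and obtained $x_n\to x^*$ from

(i) $0<\liminf_n r_n\le\limsup_n r_n<2/L$,

(ii) $\theta_n\to0$ and $\sum\theta_n=\infty$.

The left end of (i) has since been relaxed. For $C=\mathcal H$ and constant $h$, Colao and Foglia [5] allow $r_n\to0$ when $\theta_n/r_n\to0$. Sulaver [10] finds sharp ratio conditions for related resolvent schemes, and computes the displaced limit at the threshold for a class of linear problems.

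At the right end, $P_C(I-(2/L)\nabla f)$ is nonexpansive but need not be averaged. For such mappings convergence is known under extra regularity of the weights, as in Wittmann's theorem [12], while (ii) alone is insufficient [11]. These results leave a quantitative question: *if we keep only (ii) and let the step reach $2/L$, by how much can (1.2) miss $x^*$?*

There is an obvious test problem: $\mathcal H=C=\mathbb R$, $f(t)=Lt^2/2$, $h\equiv1$. Its iterates and their asymptotic error are

$$t_{n+1}=\theta_n+(1-\theta_n)(1-Lr_n)t_n,\quad t_0=0,\qquad\tau:=\limsup_{n\to\infty}|t_n|\in[0,1].\tag{1.3}$$

Thus $\tau$ depends only on the parameters. One might expect the error in every problem to be of order $\tau$. We shall prove that the right order is $\sqrt\tau$. If $r_n\equiv2/L$ and (ii) holds, then

$$\limsup_{n\to\infty}\|x_n-x^*\|\le\left(\frac12\sqrt{\frac{\tau}{1-\rho}}+\frac{2\tau}{(1-\rho)^2}\right)\|h(x^*)-x^*\|,\tag{1.4}$$

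and for every $\rho$ the leading term is best possible as $\tau\to0$, already in the plane. For variable steps in $(0,2/L]$ with $\theta_n/r_n\to0$ we obtain a similar bound with twice the leading term. Its case $\tau=0$ contains [6, Theorem 3.1] and [5, Theorem 3.4].

## 2. Preliminary

We write $\rightharpoonup$ for weak convergence, $\omega_w(x_n)$ for the set of weak cluster points, $[p,q]$ for a segment, and $N_K$ for the normal cone of a convex set $K$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ is used without comment.

**Lemma 2.1** (see [2]).

1. *$y=P_Cx$ if and only if $y\in C$ and $\langle x-y,z-y\rangle\le0$ for all $z\in C$.*
2. *If $F:C\to C$ is nonexpansive, then $\mathrm{Fix}(F)$ is closed and convex, and $y_k-Fy_k\to0$ implies $\omega_w(y_k)\subset\mathrm{Fix}(F)$.*
3. *If $L=1$, then for all $x,y\in\mathcal H$,*
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2.\tag{2.1}$$

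**Lemma 2.2** (see [13]). *Suppose $a_n,b_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Then $\limsup a_n\le\limsup b_n$.*

**Lemma 2.3** (see [3, Theorem 3.1]). *Let $K\subset\mathcal H$ be closed and convex, $y_0\in K$ and $w\in\mathcal H$. There is a Lipschitz curve $y:[0,\infty)\to K$ with $y(0)=y_0$ and $w-y-y'\in N_K(y)$ almost everywhere.*

After translating, adding a constant to $f$, and replacing $(f,r_n)$ by $(f/L,Lr_n)$, we may assume

$$L=1,\qquad x^*=0,\qquad f(0)=0.$$

We do so in the rest of this section and in all proofs. For $0\le r\le2$ put

$$v=\nabla f(0),\quad G=\nabla f-v,\quad S_r=I-rG,\quad T_r=P_C(I-r\nabla f)|_C,\quad S=S_2,\quad T=T_2.$$

By (2.1), $G$ is $1$-inverse strongly monotone [1]. Hence $S_r$ and $T_r$ are nonexpansive, and both fix $0$. Moreover $\mathrm{Fix}(T_r)=\Omega$ for $r>0$, and $\langle v,y\rangle\ge0$ on $C$. Since $T_rz=P_C(S_rz-rv)$, Lemma 2.1(1) gives, for $y,z\in C$,

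$$\|T_rz-y\|^2+\|S_rz-T_rz\|^2+2r\langle v,T_rz\rangle\le\|S_rz-y\|^2+2r\langle v,y\rangle.\tag{2.2}$$

In particular,

$$\|Tz\|^2+\|Sz-Tz\|^2+4\langle v,Tz\rangle\le\|z\|^2.\tag{2.3}$$

**Lemma 2.4.** *If $z\in C$ and $0<r\le2$, then $f(T_rz)\le f(z)$ and*
$$\min\{r,2-r\}f(T_rz)\le\|z\|^2-\|T_rz\|^2.$$

*Proof.* Write $z^+=T_rz$ and $\Delta=\|z\|^2-\|z^+\|^2$. By (2.1) and Lemma 2.1(1),

$$2r\big(f(z^+)-f(y)\big)\le\|z-y\|^2-\|z^+-y\|^2+(r-1)\|z^+-z\|^2,\qquad y\in C.$$

The choice $y=z$ gives the first assertion, and $y=0$ gives the second for $r\le1$. For $1<r<2$ the mapping $T_r$ is $(2+r)/4$-averaged, so $\|z^+-z\|^2\le\frac{2+r}{2-r}\Delta$ [6, Lemmas 2.3 and 2.5]. Hence $(2-r)f(z^+)\le r\Delta/2\le\Delta$. The case $r=2$ is trivial. □

The next three lemmas concern the closed convex set
$$K:=\mathrm{Fix}(T^2)\supset\Omega.$$
The first is a relative of the period-two theorem for symmetric threshold networks [7].

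**Lemma 2.5.** *For $y\in C$ and $n\ge1$, $\|T^{n+2}y-T^ny\|\le4\|y\|/\sqrt n$.*

*Proof.* Let $y_n=T^ny$ and $e_n=Sy_n-y_{n+1}$. By (2.3) and (2.1),
$$\sum\|e_n\|^2\le\|y\|^2,\qquad f(y_1)\le\langle v,y_1\rangle+\tfrac12\|y_1\|^2\le\tfrac12\|y\|^2.$$
Put $d_n=y_n-y_{n+1}$ and $g_n=Gy_n-Gy_{n+1}$. Lemma 2.1(1) yields $\langle\nabla f(y_n),d_n\rangle\ge\frac12\|d_n\|^2$, so (2.1) gives

$$f(y_n)-f(y_{n+1})\ge\langle\nabla f(y_n)-g_n,d_n\rangle+\tfrac12\|g_n\|^2\ge\tfrac12\|d_n-g_n\|^2.$$

Thus $\sum_{n\ge1}\|d_n-g_n\|^2\le\|y\|^2$. Since $y_n-y_{n+2}=2(d_n-g_n)-e_n+e_{n+1}$, Minkowski's inequality gives $\sum_{n\ge1}\|y_n-y_{n+2}\|^2\le16\|y\|^2$. The terms of this series are nonincreasing, and the assertion follows. □

**Lemma 2.6.** *There is a linear orthogonal projection $\Pi$ such that, for $p\in K$ and $0\le r\le2$,*
$$T_rp=S_rp=(I-r\Pi)p\in[p,Tp]\subset K,\qquad(I-\Pi)p\in\Omega.$$

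*Proof.* If $p\in K$, then $Tp\in K$ and $\|Tp\|=\|p\|$. Applying (2.3) to $p$ and $Tp$, we see that $S=T$ and $\langle v,\cdot\rangle=0$ on $K$. Therefore $Gp=(p-Tp)/2$, $GTp=-Gp$ and $\langle p-Gp,Gp\rangle=0$.

Adding the left inequality of (2.1) for the pairs $(x,y)$, $(0,x)$ and $(y,0)$ gives

$$\langle x-Gx,Gy\rangle\le\langle x-Gx,Gx\rangle+\langle y-Gy,Gy\rangle.$$

For $p,q\in K$, the choices $x=p$ and $y\in\{q,Tq\}$ show that $p-Gp\perp Gq$. Let $\Pi$ project onto the closed linear span of $G(K)$. Then $G=\Pi$ on $K$.

Now $S_rp\in[p,Tp]\subset K$, so (2.2) with $z=p$ and $y=S_rp$ gives $T_rp=S_rp$. Finally, $(I-\Pi)p$ lies in $K\cap\ker\Pi$ and is therefore fixed by $T$. □

**Lemma 2.7.** *Let $(y_k)\subset C$ be bounded with $T^2y_k-y_k\to0$. Let $W_k$ be a finite product of mappings $T_r$, $0<r\le2$, the sum of whose steps is bounded in $k$. Then $\omega_w(W_ky_k)\subset K$.*

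*Proof.* Put $y_k'=Ty_k$, $y_k(\lambda)=(1-\lambda)y_k+\lambda y_k'$ and $Q_k=[y_k,y_k']$. Apply (2.3) to $y_k$ and $y_k'$. It follows that $Sy_k-y_k'$, $Sy_k'-y_k$, $\langle v,y_k\rangle$ and $\langle v,y_k'\rangle$ all tend to zero. As $S$ is nonexpansive, for $0\le\lambda\le1$ we have

$$\|Sy_k(\lambda)-(1-\lambda)Sy_k-\lambda Sy_k'\|^2\le\lambda(1-\lambda)\big(\|y_k-y_k'\|^2-\|Sy_k-Sy_k'\|^2\big).$$

Hence there are $\varepsilon_k\to0$ such that $\|Sy_k(\lambda)-y_k(1-\lambda)\|\le\varepsilon_k$ and $\langle v,y_k(\lambda)\rangle\le\varepsilon_k$ for all $\lambda\in[0,1]$.

Since $S_r=(1-r/2)I+(r/2)S$, we get $\operatorname{dist}(S_ry,Q_k)\le r\varepsilon_k$ for $y\in Q_k$. So, by (2.2),

$$\operatorname{dist}^2(T_rz,Q_k)\le\big(\operatorname{dist}(z,Q_k)+r\varepsilon_k\big)^2+2r\varepsilon_k\le\operatorname{dist}^2(z,Q_k)+O(r\varepsilon_k),$$

uniformly for $z$ in bounded subsets of $C$. Summing over the factors of $W_k$ gives $\operatorname{dist}(W_ky_k,Q_k)\to0$. By Lemma 2.1(2), the weak cluster points of $(y_k)$ and $(y_k')$ lie in $K$. Convexity of $K$ finishes the proof. □

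In Lemmas 2.8–2.10, $(x_n)$ is generated by (1.2) with

$$0<r_n\le2/L,\qquad\theta_n/r_n\to0,\qquad\sum\theta_n=\infty.\tag{2.4}$$

For $r_n\equiv2/L$ this is exactly (ii). Fix $R\ge\max\{1,\|x_0\|,\|h(0)\|/(1-\rho)\}$. The set $\{x\in C:\|x\|\le R\}$ is invariant under $h$ and every $T_r$, so it contains $(x_n)$.

Put $\gamma_n=\min\{r_n,2-r_n\}$ and $W_{a,b}=T_{r_{b-1}}\cdots T_{r_a}$. Write $\theta[a,b)=\sum_{a\le n<b}\theta_n$, and define $r[a,b)$ and $\gamma[a,b)$ in the same way. By nonexpansiveness,

$$\|x_b-W_{a,b}x_a\|\le2R\,\theta[a,b).\tag{2.5}$$

**Lemma 2.8.** *$\omega_w(x_n)\subset K$.*

*Proof.* Let $x_{n_k}\rightharpoonup x$. By (2.4), $\sum r_n=\infty$. For an integer $j\ge1$ and large $k$, let $a(k,j)$ be the largest $a$ with $r[a,n_k)\ge j$. Then $r[a(k,j),n_k)\le j+2$, so $a(k,j)\to\infty$ and $\theta[a(k,j),n_k)\to0$ as $k\to\infty$. Along a diagonal subsequence all the limits $\Gamma_j=\lim_k\gamma[a(k,j),n_k)$ exist. They are nondecreasing in $j$.

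*Case 1: $\Gamma_j\to\infty$.* Lemma 2.4 gives $\gamma[a,b)f(W_{a,b}x_a)\le R^2$. By (2.5) and weak lower semicontinuity, $\Gamma_jf(x)\le R^2$ for all $j$. Hence $x\in\Omega$.

*Case 2: $\Gamma_j\to\Gamma<\infty$.* Choose $j_k\to\infty$ so slowly that $c_k=a(k,j_k)$ satisfies $\theta[c_k,n_k)\to0$ and $\gamma[c_k,n_k)\to\Gamma$. Fix $j$, put $a_k=a(k,j)$, and let $l_k$ count the indices $n\in[c_k,a_k)$ with $r_n>1$. Since
$$j_k-j-2\le r[c_k,a_k)\le\gamma[c_k,a_k)+2l_k,$$
we have $l_k\to\infty$. By Lemma 2.5, $y_k=T^{l_k}x_{c_k}$ satisfies $T^2y_k-y_k\to0$.

With $M=\|v\|+R$, we have $\|T_rz-T_{r'}z\|\le M|r-r'|$ for $\|z\|\le R$. Rounding each step in $[c_k,a_k)$ to $0$ or $2$ thus gives $\|W_{c_k,a_k}x_{c_k}-y_k\|\le M\gamma[c_k,a_k)$. By (2.5),
$$\limsup_k\|x_{n_k}-W_{a_k,n_k}y_k\|\le M(\Gamma-\Gamma_j).$$
Lemma 2.7 now yields $\operatorname{dist}(x,K)\le M(\Gamma-\Gamma_j)$. Let $j\to\infty$. □

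**Lemma 2.9.** *The sequence $(x_n)$ is relatively compact in norm. In particular, $\operatorname{dist}(x_n,K)\to0$.*

*Proof.* Call a sequence of indices $\mathbf n=(n_k)$, $n_k\to\infty$, *regular* if $x_{n_k}$ has a weak limit $p$ and $\mu(\mathbf n)=\lim\|x_{n_k}-p\|^2$ exists. In that case

$$q_k\to q\quad\Longrightarrow\quad\|x_{n_k}-q_k\|^2\to\mu(\mathbf n)+\|p-q\|^2.\tag{2.6}$$

Let $\mu^*$ be the supremum of all $\mu(\mathbf n)$. It suffices to show that $\mu^*=0$.

Let $p\in\omega_w(x_n)$ and $q_n=W_{a,n}p$ for $n\ge a$. By Lemmas 2.8 and 2.6, $q_n$ stays in the compact segment $[p,Tp]=\{(I-\Pi)p+c\Pi p:|c|\le1\}$. From (1.2) we obtain the two estimates

$$\|x_{n+1}-q_{n+1}\|^2\le\|x_n-q_n\|^2+4R^2\theta_n,\tag{2.7}$$

$$\|x_{n+1}-q_{n+1}\|^2\le(1-(1-\rho)\theta_n)\|x_n-q_n\|^2+2\theta_n\langle h(q_n)-q_{n+1},x_{n+1}-q_{n+1}\rangle.\tag{2.8}$$

Fix $\varepsilon\in(0,1)$. Choose a regular $\mathbf b$ with $\mu(\mathbf b)\ge\mu^*-\varepsilon^2$, and then $a_k\to\infty$ with $\theta[a_k,b_k)\to\varepsilon$. We may assume that $\mathbf a$ is regular, with weak limit $p$. Put $q_n^k=W_{a_k,n}p$, and let $n_k$ attain

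$$c_k=\max_{a_k<n\le b_k}\langle h(q^k_{n-1})-q^k_n,x_n-q^k_n\rangle.$$

Pass to a subsequence on which $\mathbf n$ is regular with weak limit $p'$, $q^k_{n_k}\to q$, and $q^k_{n_k-1}$ converges. Then $\limsup c_k\le2R\|p'-q\|$.

Use (2.6) and (2.7), first for the orbit of $p$ from $a_k$ to $n_k$, and then for the orbit of $p'$ from $n_k$ to $b_k$. This gives

$$\mu(\mathbf n)+\|p'-q\|^2\le\mu^*+4R^2\varepsilon,\qquad\mu^*-\varepsilon^2\le\mu(\mathbf n)+4R^2\varepsilon.$$

Hence $\|p'-q\|\le3R\sqrt\varepsilon$. Iterating (2.8) from $a_k$ to $b_k$, we conclude that

$$\mu^*-\varepsilon^2\le\mu(\mathbf b)\le e^{-(1-\rho)\varepsilon}\mu^*+12R^2\varepsilon^{3/2}.$$

Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\mu^*=0$. □

**Lemma 2.10.** *Let $(p_n)\subset K$ satisfy*
$$p_{n+1}=\theta_nh(x_n)+(1-\theta_n)(I-r_n\Pi)p_n-\nu_n.\tag{2.9}$$
*Suppose that, for some $M$, we have $\|\nu_n\|\le M\theta_n$ and $\langle\nu_n,y-p_{n+1}\rangle\le M\theta_n^2$ for all $n$ and $y\in K$. Then $x_n-p_n\to0$.*

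*Proof.* By Lemma 2.6, $x_{n+1}-p_{n+1}=(1-\theta_n)(T_{r_n}x_n-T_{r_n}p_n)+\nu_n$. Taking $y=P_Kx_{n+1}$, we get

$$\|x_{n+1}-p_{n+1}\|^2\le(1-\theta_n)\|x_n-p_n\|^2+2M\theta_n\big(\operatorname{dist}(x_{n+1},K)+\theta_n\big).$$

Apply Lemmas 2.9 and 2.2. □

The last lemma is the source of the constant $\frac12$ in (1.4).

**Lemma 2.11.** *Let $u_0\perp u_1$ with $\|u_0+u_1\|=1$. Let $Z:[1,b]\to\mathbb R$ be continuous and consist of finitely many linear pieces of slope $\pm1$. Assume $Z(1)=0$ and $|Z|\le B$, where $B$ is affine. Put $w=u_0+Z'u_1$. Let $X:[1,b]\to\mathcal H$ be continuous with $\langle u_0,X\rangle\le0$, and suppose that, for some $\delta\ge0$ and all $1\le\alpha\le\beta\le b$,*

$$\|X(\beta)-X(\alpha)\|^2\le2\int_\alpha^\beta\langle w(s),X(s)-X(\alpha)\rangle\,ds+\delta(\beta-\alpha)^2.\tag{2.10}$$

*Then, with $\kappa=1+4\delta$,*

$$2\int_1^b\langle w,X\rangle\,ds\le\frac\kappa2\int_1^bB\,ds+2|Z(b)|\max_{[1,b]}\|X\|.$$

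*Proof.* Call $J=[\alpha,\beta]$, $\alpha<\beta$, an *arch of level* $y\ge0$ if $Z(\alpha)=Z(\beta)=y$ and $Z\ge y$ on $J$, or if the same holds for $-Z$. We claim that every arch satisfies

$$\mathcal M(J):=\frac2{|J|}\int_J\langle w,X\rangle\,ds\le\frac\kappa2\left(B\Big(\frac{\alpha+\beta}2\Big)-y\right).\tag{2.11}$$

Replacing $(Z,u_1)$ by $(-Z,-u_1)$ if necessary, assume $Z\ge y$ on $J$. We use induction on the number of turning points of $Z$ in the interior of $J$.

*Case 1: $Z=y$ at an interior point.* This point cuts $J$ into two arches with fewer turning points. Since $B$ is affine, (2.11) says that $2\int_J\langle w,X\rangle\le\frac\kappa2\int_J(B-y)$. So it follows by adding the inequalities for the two parts.

*Case 2: $Z>y$ in the interior.* Let $y+\ell$ be the least value of $Z$ at an interior turning point. Then $Z'=1$ on $(\alpha,\alpha+\ell)$ and $Z'=-1$ on $(\beta-\ell,\beta)$. For $0\le\lambda<\ell$ put

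$$J_\lambda=[\alpha+\lambda,\beta-\lambda],\qquad V=|J_\lambda|,\qquad F=2\int_{J_\lambda}\langle w,X\rangle\,ds,$$
$$D=X(\beta-\lambda)-X(\alpha+\lambda),\qquad\phi=\langle u_0,X(\alpha+\lambda)\rangle.$$

Since $\int_{J_\lambda}w\,ds=Vu_0$, inequality (2.10) reads $\|D\|^2\le F-2V\phi+\delta V^2$. Using $\|u_0-u_1\|=1$, we find

$$-\frac{dF}{d\lambda}=4\phi+2\langle u_0-u_1,D\rangle\le4\phi+\frac V2+\frac{2\|D\|^2}V\le\frac{2F}V+\frac{\kappa V}2.$$

As $dV/d\lambda=-2$, this means $\frac{d}{d\lambda}(F/V)\ge-\kappa/2$. Therefore

$$\mathcal M(J)\le\lim_{\lambda\uparrow\ell}\mathcal M(J_\lambda)+\frac{\kappa\ell}2.$$

Let $c=(\alpha+\beta)/2$. It remains to show that the limit is at most $\frac\kappa2(B(c)-y-\ell)$. If $J$ has only one turning point, then $J_\lambda$ shrinks to $c$. The limit equals $2\langle u_0,X(c)\rangle\le0$, while $B(c)\ge Z(c)=y+\ell$. Otherwise $y+\ell$ is attained at a local minimum in the interior of $[\alpha+\ell,\beta-\ell]$. This interval is then an arch of level $y+\ell$ to which Case 1 applies. This proves (2.11).

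Let $a$ be the last zero of $Z$. The zeros of $Z$ cut $[1,a]$ into arches of level $0$. On $[a,b]$, the function $s\mapsto\min_{[s,b]}|Z|$ rises from $0$ to $|Z(b)|$ with slopes $0$ and $1$, and its maximal intervals of constancy are arches. Thus $[1,b]$ splits into finitely many arches and a remainder of length $|Z(b)|$. Use (2.11) on the arches and $\|w\|=1$ on the remainder. □

## 3. Main result

We can now answer the question of the introduction. Recall that $\tau$ is defined by (1.3).

**Theorem 3.1.** *Let $r_n\equiv2/L$ and $0\le\rho<1$.*

1. *Let $f$ be convex with $L$-Lipschitz gradient, $\Omega\neq\emptyset$, and $h:C\to C$ a $\rho$-contraction. If $(\theta_n)\subset[0,1]$ satisfies* (ii), *then the sequence* (1.2) *satisfies*
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\left(\frac12\sqrt{\frac{\tau}{1-\rho}}+\frac{2\tau}{(1-\rho)^2}\right)\|h(x^*)-x^*\|.$$
2. *Every value $\tau\in(0,1)$ is produced by weights satisfying* (ii) *for which the following holds. There are a half-plane $C\subset\mathbb R^2$, a convex quadratic $f$ with $L$-Lipschitz gradient and $\Omega\ne\emptyset$, and a $\rho$-contraction $h:C\to C$ with $h(x^*)\ne x^*$, such that for every $x_0\in C$,*
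$$\limsup_{n\to\infty}\|x_n-x^*\|\ge\frac12\sqrt{\frac{\tau}{(1-\rho)(1+2\tau)}}\;\|h(x^*)-x^*\|.$$

*Proof.* (1) Put $u=h(0)$ and $E=\limsup\|x_n\|$. Since $\|x_{n+1}\|\le(1-(1-\rho)\theta_n)\|x_n\|+\theta_n\|u\|$, Lemma 2.2 gives $E\le\|u\|/(1-\rho)$. This settles the case $u=0$, so by a dilation we assume $\|u\|=1$. Let $u_1=\Pi u$ and $u_0=u-u_1$. As $P_\Omega u=0$, Lemma 2.6 shows that

$$\langle u_0,p\rangle=\langle u,(I-\Pi)p\rangle\le0,\qquad p\in K.\tag{3.1}$$

The reflection $U=I-2\Pi$ maps $K$ onto itself.

Fix $\eta>0$ and put $\varepsilon=\rho(E+\eta)$. After discarding finitely many indices, we have $\theta_n<1$ and $\|h(x_n)-u\|\le\varepsilon$ for all $n$. Restarting (1.3) from zero does not change $\tau$, because $\sum\theta_n=\infty$.

*Step 1: a continuous model.* Let $s_0=1$ and $s_{n+1}=s_n/(1-\theta_n)$. Then $s_n\to\infty$ and $s_{n+1}-s_n=\theta_ns_{n+1}$. Let $Z$ be the continuous function on $[1,\infty)$ with $Z(1)=0$ and slope $(-1)^{n+1}$ on $(s_n,s_{n+1})$. By (1.3), $Z(s_n)=(-1)^ns_nt_n$. Hence, for some constant $c$,
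$$|Z(s)|\le B(s):=(\tau+\eta)s+c,\qquad s\ge1.$$
On $(s_n,s_{n+1})$ define
$$w=U^{n+1}u=u_0+Z'u_1,\qquad g=U^{n+1}(h(x_n)-u).$$
Apply Lemma 2.3 successively on the intervals $[\log s_n,\log s_{n+1}]$, with forcing $U^{n+1}h(x_n)$, starting from $y(0)=0$. The curve $X(s)=s\,y(\log s)$ is locally Lipschitz, and

$$X(1)=0,\qquad X(s)/s\in K,\qquad X'=w+g-\nu,\quad\nu(s)\in N_K(X(s)/s)\ \text{ a.e.}\tag{3.2}$$

For $\alpha\le s$ we have $X(\alpha)/s\in K$, because $K$ is convex and contains $0$. Thus $\langle\nu(s),X(s)-X(\alpha)\rangle\ge0$, and

$$\frac d{ds}\|X(s)-X(\alpha)\|^2\le2\langle w(s)+g(s),X(s)-X(\alpha)\rangle.\tag{3.3}$$

It follows that $X$ is Lipschitz with constant $\Lambda=1+\varepsilon$. Integrating (3.3) then gives (2.10) with $\delta=\varepsilon(1+\varepsilon)$, that is, with $\kappa=(1+2\varepsilon)^2$.

*Step 2: the model follows the iterates.* Put

$$p_n=\frac{U^nX(s_n)}{s_n}\in K,\qquad\nu_n=\frac{U^{n+1}}{s_{n+1}}\int_{s_n}^{s_{n+1}}\nu\,ds.$$

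Integrating (3.2) gives (2.9). Since $\|\nu\|\le2\Lambda$, we have $\|\nu_n\|\le2\Lambda\theta_n$. Since $\|X(s)\|\le\Lambda s$, we also have

$$\left\|\frac{X(s)}s-\frac{X(s_{n+1})}{s_{n+1}}\right\|\le2\Lambda\theta_n,\qquad s_n\le s\le s_{n+1}.\tag{3.4}$$

For $y\in K$, the point $U^{n+1}y$ lies in $K$. So (3.2) and (3.4) give

$$\langle\nu_n,y-p_{n+1}\rangle\le\frac1{s_{n+1}}\int_{s_n}^{s_{n+1}}\Big\langle\nu(s),\frac{X(s)}s-\frac{X(s_{n+1})}{s_{n+1}}\Big\rangle ds\le4\Lambda^2\theta_n^2.$$

By Lemma 2.10, $x_n-p_n\to0$. Together with (3.4), this shows that $\limsup_{s\to\infty}\|X(s)\|/s=E$.

*Step 3: the estimate.* By (3.1), $\langle u_0,X\rangle\le0$, so Lemma 2.11 applies. Integrating (3.3) with $\alpha=1$, we obtain

$$\|X(b)\|^2\le\frac{(1+2\varepsilon)^2}2\int_1^bB\,ds+2B(b)\max_{[1,b]}\|X\|+2\varepsilon\int_1^b\|X\|\,ds.$$

Divide by $b^2$, take the upper limit as $b\to\infty$, and then let $\eta\to0$:

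$$E^2\le\frac\tau4(1+2\rho E)^2+2\tau E+\rho E^2.$$

Since $1+\rho E\le1/(1-\rho)$, this yields

$$(1-\rho)E^2\le\frac\tau4+\tau E\big(2+\rho(1+\rho E)\big)\le\frac\tau4+\frac{2\tau E}{1-\rho}.$$

For $a,b\ge0$, the inequality $E^2\le a^2+bE$ implies $E\le a+b$. This proves (1).

(2) Choose $\lambda>0$ with $\tanh(\lambda/2)=\tau$, and an integer $j_0>\lambda$. Cut the indices into consecutive blocks $I_j$, $j\ge j_0$, of length $2j$. For $n\in I_j$ let $\theta_n=\lambda/j$ if $n-j$ is even, and $\theta_n=0$ otherwise. Each block has total weight $\lambda$, and (ii) holds.

During the block $I_j$, the number $(-1)^nt_n$ moves monotonically towards $(-1)^{j+1}$, and its distance from that point is multiplied by $q_j=(1-\lambda/j)^j\to e^{-\lambda}$. Write its value after the block as $(-1)^{j+1}\zeta_j$. Then $1-\zeta_j=q_j(1+\zeta_{j-1})$, so $\zeta_j\to\tanh(\lambda/2)$. Hence these weights produce the prescribed $\tau$.

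For $\alpha>0$ let

$$C=\{(\xi,m):\xi+\alpha m\ge0\},\qquad f(\xi,m)=\xi^2/2,\qquad h(x)=(1,0)+\rho x.$$

Then $h(C)\subset C$, $\Omega=\{(0,m):m\ge0\}$, $x^*=0$ and $\|h(x^*)\|=1$. By Lemma 2.6, $(\xi,m)\in K$ implies $(\pm\xi,m)\in C$, that is, $|\xi|\le\alpha m$.

The projection $P_C$ adds a nonnegative multiple of $(1,\alpha)$. So $x_n=(\xi_n,m_n)$ satisfies, for some $k_n\ge0$,

$$\xi_{n+1}+\xi_n=\theta_n+(1+\rho)\theta_n\xi_n+k_n,\qquad m_{n+1}-m_n=\alpha k_n-(1-\rho)\theta_nm_n.$$

Let $\mu>\limsup m_n$. By Lemma 2.9, $m_n\le\mu$ and $|\xi_n|\le\alpha\mu$ for large $n$. Multiply the first equation by $(-1)^{n-j}$ and sum over a late block $I_j$. The left side telescopes, and we get

$$\sum_{n\in I_j}k_n\ge\lambda-\alpha\mu\big(2+(1+\rho)\lambda\big).$$

By the second equation, the increment of $m_n$ over each late block is at least

$$\lambda\Big(\alpha-\mu\big[1-\rho+\alpha^2(2/\lambda+1+\rho)\big]\Big).$$

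Since $(m_n)$ is bounded, this number is not positive. Taking $\alpha^2=(1-\rho)/(2/\lambda+1+\rho)$, we conclude that

$$\limsup_{n\to\infty}m_n\ge\frac1{2\sqrt{(1-\rho)(2/\lambda+1+\rho)}}.\tag{3.5}$$

As $2/\lambda\le1/\tau$ and $1+\rho\le2$, assertion (2) follows. □

**Remark 3.2.** Inclusion (3.2) is a sweeping process in the sense of Moreau [9]. Cutting $Z$ into nested arches follows the idea of rainflow counting, which is used to compute dissipated energy in hysteresis models [4]. The next proof adapts the classical uniform stability estimate for sweeping processes [9].

**Theorem 3.3.** *Let $f$, $C$ and $h$ be as in Theorem 3.1(1), and let the steps and weights satisfy* (2.4). *Then*

$$\limsup_{n\to\infty}\|x_n-x^*\|\le\left(\sqrt{\frac\tau{1-\rho}}+\frac{2\tau}{1-\rho}\right)\|h(x^*)-x^*\|.$$

*Proof.* Define $u,u_0,u_1,E$ as before, with $\|u\|=1$. Let $p_0=0$ and
$$p_{n+1}=P_K\big(\theta_nh(x_n)+(1-\theta_n)T_{r_n}p_n\big).$$
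Then (2.9) holds with $\nu_n\in N_K(p_{n+1})$. Testing this with $(1-\theta_n)T_{r_n}p_n\in K$ gives

$$\|\nu_n\|^2\le\theta_n\langle\nu_n,h(x_n)\rangle.\tag{3.6}$$

Hence $\|\nu_n\|\le\theta_n(1+\rho\|x_n\|)$, and $x_n-p_n\to0$ by Lemma 2.10.

Put $e_n=p_n-t_nu_1$. By (2.9) and (1.3),

$$e_{n+1}=(1-\theta_n)(I-r_n\Pi)e_n+\theta_nu_0+\theta_n(h(x_n)-u)-\nu_n.$$

Here $\langle u_0,e_{n+1}\rangle\le0$ by (3.1), and $\langle\nu_n,p_{n+1}\rangle\ge0$ because $0\in K$. Therefore

$$\|e_{n+1}\|^2\le(1-\theta_n)^2\|e_n\|^2+2\theta_n\Big(\rho\|x_n\|\|e_{n+1}\|+|t_{n+1}|(1+\rho\|x_n\|)\Big).$$

Let $e=\limsup\|e_n\|<\infty$ and $D=e+\tau$, so that $E\le D$. Lemma 2.2 with $\alpha_n=\theta_n(2-\theta_n)$ gives $e^2\le\tau+\rho ED\le\tau+\rho D^2$. Since $D^2\le e^2+2\tau D$, we get $(1-\rho)D^2\le\tau+2\tau D$, and the bound follows. □

**Remark 3.4.** Let $\gamma_n=\min\{Lr_n,2-Lr_n\}$. Then $|t_{n+1}|\le(1-\gamma_n)|t_n|+\theta_n$, so $\tau=0$ whenever $\theta_n=o(\gamma_n)$ and $\sum\theta_n=\infty$. This covers the parameters of [6, Theorem 3.1] and [5, Theorem 3.4]. By Theorems 3.1 and 3.3, the best leading constant for variable steps lies between $\frac12$ and $1$. We have not determined it.

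**Remark 3.5.** Both upper bounds fail if $\nabla f$ is replaced by an arbitrary $1/L$-inverse strongly monotone operator. Take $L=1$, $r_n\equiv2$, $C=\mathcal H=\mathbb C$, $h\equiv1$, and the operator $z\mapsto(1-i)z/2$, whose only zero is $0$. Let $\theta_{4k}=\theta_{4k+1}=\beta_k=1/(k+2)$ and $\theta_{4k+2}=\theta_{4k+3}=0$. Then

$$t_{4k+4}=(1-\beta_k)^2t_{4k}+\beta_k^2,\qquad x_{4k+4}=(1-\beta_k)^2x_{4k}-\beta_k\big(1+(1-\beta_k)i\big).$$

So $\tau=0$, but $x_{4k}\to-(1+i)/2$.

Finally, whatever the value of $\tau$, one extra step of length $1/L$ brings the iterates close to $\Omega$, though not necessarily to $x^*$.

**Corollary 3.6.** *Under the assumptions of Theorem 3.3, the points $z_n=P_C(x_n-\frac1L\nabla f(x_n))$ satisfy $\operatorname{dist}(z_n,\Omega)\to0$. If $h\equiv u$ is constant, then*

$$\limsup_{n\to\infty}\|z_n-P_\Omega u\|\le\tfrac12\|u-P_\Omega u\|,$$

*and the constant $\frac12$ is best possible.*

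*Proof.* In the proof of Theorem 3.3, put $y_n=T_1p_n=(I-\Pi)p_n\in\Omega$. Then $z_n-y_n\to0$. If $h\equiv u$, then (3.6) says that $\|\nu_n-\theta_nu/2\|\le\theta_n\|u\|/2$, and (2.9) gives

$$y_{n+1}=(1-\theta_n)y_n+\tfrac12\theta_nu_0+(I-\Pi)\big(\tfrac12\theta_nu-\nu_n\big).$$

Taking the inner product with $y_{n+1}$ and using (3.1), we get $\|y_{n+1}\|\le(1-\theta_n)\|y_n\|+\theta_n\|u\|/2$. Lemma 2.2 gives the bound.

For sharpness, take the example of Theorem 3.1(2) with $\rho=0$. There $z_n=(0,m_n)$ whenever $m_n\ge0$, and the right side of (3.5) tends to $\frac12$ as $\lambda\to\infty$. □
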